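# The Swap Trap: Whom Should a Full Hybrid Hospital Send Home?

Claude

*Autonomous unpublished manuscript*

**Problem definition:** When its ward is full, a hybrid hospital makes room for a new patient by swapping another to home care. Zychlinski, Mendelson and Daw (2024) model health scores as Brownian motions and simulate two rules: swap the healthiest patient, or swap the one with the lowest cost index. They leave the analysis open. We ask how these rules perform in large wards and what should replace them.

**Methodology/results:** We assume Poisson admissions at rate $n$ and common on-site recovery parameters. Suppose first that swapped patients never return and beds follow the square-root rule. Every rule that minimizes an increasing, unbounded index of the score then swaps a fraction $\Theta(1/\sqrt{\log n})$ of all patients, although $\Theta(1/\sqrt n)$ is attainable. For healthiest-first we find the exact constant and a Rayleigh law for the swapped scores. Suppose next that swapped patients deteriorate in transit, may return, and may be swapped again. Under healthiest-first, the steady-state fraction of stays that end in a swap then tends to one, even with a small fixed percentage of spare beds. The cost-index rule does the same to its preferred type, if that type is unique and home recovery has low variance. Finally, a rule that exempts nearly recovered patients is within a constant factor of optimal for every arrival rate and number of beds. This guarantee requires sufficiently rare returns and a swap cost comparable to one plus the score.

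**Managerial implications:** Swapping a patient who is about to leave frees almost no bed time, so the hospital must soon swap again. In large wards, the choice that does the least harm per swap can do far more harm in total.

## 1. Introduction

Hospital-at-home programs give a crowded hospital a new option. When a patient needs a bed and none is free, an inpatient can be sent home to finish treatment remotely. Intensive care units face a similar choice, known as bumping, and early discharge there raises the chance of readmission (Kc and Terwiesch 2012). The natural candidate is the patient closest to recovery.

Zychlinski, Mendelson and Daw (2024), henceforth ZMD, built a model in which this choice can be studied patient by patient. A health score follows a Brownian motion whose parameters depend on the place of care, and travel worsens it. After solving the static design problem, ZMD compare two swap rules by simulation. Their Policy 1 swaps the healthiest patient. Their Policy 2 swaps the patient whose remaining care would cost least if continued from home. They leave the analysis of these decisions to future work.

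We ask two questions. How often do such rules swap, compared with what is necessary? What should the hospital do instead?

The answers turn on the continuity of the score. In a large ward, the healthiest patient is about to be discharged. Swapping that patient uses up the discharge, so the next arrival is likely to find the ward full again. Each swap also exposes a patient to travel, and some of these patients come back.

Our contributions are as follows.

- **An Erlang-type formula for healthiest-first.** Without returns and under square-root staffing, the fraction of patients swapped is asymptotic to a constant times $1/\sqrt{\log n}$. The constant is the mean value of an optimal stopping problem. The same order holds for every index policy, including both of ZMD's rules (Theorem 1).

- **A trap created by travel.** With returns, healthiest-first ends almost every stay in a swap, even when capacity exceeds the offered load by a small fixed percentage. For a single patient type, this covers both of ZMD's rules. For several types, we prove the corresponding result for Policy 2 under two further conditions (Theorem 2).

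- **A uniform guarantee.** A guarded policy never swaps a patient whose score is below a fixed level. Under explicit conditions on costs and returns, it is within a constant factor of the best policy at every scale and load (Theorem 3). With a fixed percentage of spare beds, its cost is exponentially small in $n$.

Section 2 reviews related work, and Section 3 gives the model. Section 4 contains preliminary results. Sections 5–7 present the three theorems, and Section 8 concludes. Proofs are in the appendix.

## 2. Literature Review

Our work draws on three streams of research.

The first studies demand-driven discharge. Dobson et al. (2010) compute bumping rates from a Markov chain that tracks each patient's stay. Chan et al. (2012) prove a performance guarantee for a greedy index rule when patients have fixed classes and memoryless stays. Ouyang et al. (2020) allow two health stages. Shi et al. (2021) discharge in priority order down to a target census, and Liu et al. (2026) study learning under that rule. We show that greedy rules can lose an unbounded factor when health evolves continuously. The closest precedent for our trap is Chan et al. (2014), who find that speedup with returns can make a fluid model bistable; see also Gibbens et al. (1990). Here the bad equilibrium comes from the choice of patient, and we prove that the steady state concentrates on it.

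The second stream concerns many-server asymptotics. Under square-root staffing, the Erlang loss probability has order $1/\sqrt n$ (Jagerman 1974), and the delay probability has a nondegenerate limit (Halfin and Whitt 1981). Wang and Chakraborty (2026) describe fluid limits of loss queues through a Volterra–Skorokhod reflection. We know of no earlier many-server model in which the probability of a full system has order $1/\sqrt{\log n}$.

The third stream studies particle systems in which an extreme particle is removed (Carinci et al. 2016, Maillard 2016). Lemma 1 is the standard rank coupling from this literature. Siboni et al. (2021) argue, by a linearized calculation and simulation, that the edge of such a swarm of $N$ particles has variance of order $(\log N)/N$. A logarithm of the same origin appears here, but our population is not conserved and the edge interacts with an absorbing boundary. The resulting survival estimate resembles the Seneta–Heyde scaling of branching random walks (Aïdékon and Shi 2014).

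## 3. Modeling the Ward and Its Swaps

### 3.1. The On-Site Ward

We fix the call-in thresholds, as ZMD do in their swap experiments, and study the ward that they feed. *First admissions* form a Poisson process of rate $n$. There are finitely many types. Type $k$ has share $\nu_k>0$ and enters with score $y_k>0$.

On the ward, scores are independent Brownian motions with a common drift $-\theta<0$ and a common variance, which we normalize to one. A patient is discharged when the score reaches zero. The offered load is

$$W=\frac n\theta\sum_k\nu_ky_k .$$

There are $C$ beds. When an arrival raises the census to $C+1$, one of these $C+1$ patients is swapped. We allow the newcomer to be chosen. Only $n$ and $C$ vary in our limits.

### 3.2. What Follows a Swap

We study two versions of the model. In **Model N**, a swapped patient never returns.

In **Model R**, a swapped patient follows the course on which ZMD base their index. A type $k$ patient swapped at score $s$ travels for time $T_k>0$ and reaches home with score $s+\theta_T^kT_k$, where $\theta_T^k>0$. The score then moves as a Brownian motion with drift $-\theta_R^k<0$ and standard deviation $\sigma_R^k>0$. If it rises by $a_k>0$ before reaching zero, the patient travels back and starts a new ward stay at score

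$$s+b_k,\qquad b_k=a_k+2\theta_T^kT_k .$$

Such a patient may be swapped again.

Put $\rho_k=2\theta_R^k/(\sigma_R^k)^2$. Every return probability is at most $q=\max_ke^{-\rho_ka_k}<1$. Let $y_-$ and $y_+$ be the smallest and largest of all the $y_k$ and $b_k$. In Model N, omit the $b_k$ and set $q=0$.

To construct the steady state, give each patient a sequence of ward paths and home paths in advance. The number of stays is at most geometric. Each entry score exceeds the previous one by at most $b_k$ plus the maximal rise of a ward path. Hence, under every policy, the time from first admission to the end of the last stay is bounded by a variable $\hat S$ that depends only on the patient's own paths. It satisfies $\mathbb P(\hat S>t)\le Ke^{-c\sqrt t}$ for some constants $K,c>0$. An infinite-server queue with service times $\hat S$ empties infinitely often. This gives a unique steady state for every rule that looks only at the current ward.

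### 3.3. Costs and Policies

Let $h_H,h_R,h_T$ be the positive cost rates on site, at home and in transit. We suppress the type and write $s'=s+\theta_TT$. The return probability and the mean time at home are

$$p(s)=\frac{1-e^{-\rho s'}}{e^{\rho a}-e^{-\rho s'}},\qquad \tau_R(s)=\frac{(1-p(s))s'-p(s)a}{\theta_R}.$$

Both increase in $s$. ZMD's index is

$$\mathcal C(s)=h_TT+h_R\tau_R(s)+p(s)\big(h_TT+h_H(s+b)/\theta\big).$$

A swap replaces the expected ward cost $h_Hs/\theta$ by $\mathcal C(s)$. With $\gamma=h_H/\theta-h_R/\theta_R$, its net cost is

$$\Delta(s)=(1+p(s))\,(h_T+h_H\theta_T/\theta)\,T-\gamma\,\theta_R\tau_R(s).$$

A *policy* is a nonanticipating rule under which the system is stationary. Its *cost* is the rate at which these net costs accrue. Theorems 1 and 2 count swaps and need no assumption on $\Delta$. Theorem 3 allows any swap costs for which there are constants $\Delta_\pm>0$ with

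$$\Delta_-(1+s)\le\Delta_k(s)\le\Delta_+(1+s).\tag{1}$$

ZMD's costs satisfy (1) when every $\gamma_k<0$, the case in which their unconstrained optimal thresholds can be interior.

An *index policy* swaps a patient who minimizes $I_k(s)$, where each $I_k$ is continuous, strictly increasing and unbounded. *Healthiest-first*, or Policy 1, has $I_k(s)=s$. *Policy 2* has $I_k=\mathcal C_k$. With one type, the two coincide.

## 4. Preliminary Analyses: Phantoms and Monotonicity

Let $S_x$ be the time a ward score takes to fall by $x$. Then $(S_x)_{x\ge0}$ is a subordinator, with $\mathbb ES_x=x/\theta$, $\mathbb ES_x^2=x/\theta^3+x^2/\theta^2$, and density

$$\varphi_x(r)=\frac{x}{\sqrt{2\pi r^3}}\,e^{-(x-\theta r)^2/(2r)} .$$

A score started at $y$ and stopped at zero has expected occupation density

$$m_y(x)=\theta^{-1}\big(1-e^{-2\theta(x\wedge y)}\big)e^{-2\theta(x-y)^+}\le2(x\wedge y).\tag{2}$$

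When a stay is interrupted, we let its score continue to zero as a *phantom*. Given the real system, phantoms are independent Brownian motions.

The first stays, continued in this way, form the *unlimited ward*. This is an $M/G/\infty$ queue, and we write $N_\infty(t)$ for its census. At any time, its scores form a Poisson process with intensity $n\,m(x)$, where $m=\sum_k\nu_km_{y_k}$ and $m_{y_k}(x)=2x+O(x^2)$.

Let $S$ be the length of an uninterrupted first stay. The infinite-server limit theorem (Borovkov 1967, Pang and Whitt 2010) states that $(N_\infty-W)/\sqrt n$ converges in distribution, uniformly on compact intervals, to a continuous, centered, stationary Gaussian process $\xi$ with covariance $\mathbb E(S-|t|)^+$.

**Lemma 1.** *Consider two wards. The first removes patients only at arrivals, and always removes its healthiest. The second starts empty, receives a subset of the same arrivals with entry scores that are no higher, and removes patients by any nonanticipating rule. The wards can be coupled so that, for every $x$, the first has at least as many scores above $x$ as the second. This ordering lasts as long as no removal leaves the first with fewer patients than the second.*

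**Proposition 1.** *In Model N, for every $n$ and $C$, healthiest-first maximizes both the mean census and the swap rate over all policies.*

Healthiest-first thus withholds the least on-site treatment, but spreads that loss over the largest number of patients. We next find how large this number is.

## 5. The Swap Rate under Square-Root Staffing

Take $(S_x)$ independent of $\xi$, and let $\hat{\mathbb E}$ average over $(S_x)$ alone. Define

$$g(\beta)=\mathbb E\Big[\sup_\tau\hat{\mathbb E}\big[e^{-2\theta\tau}\big(\xi(S_\tau)-\beta\big)^+\big]\Big],$$

where, for each path of $\xi$, the supremum is over stopping times of $(S_x)$.

**Theorem 1.** *Consider Model N with $C=W+\beta\sqrt n+o(\sqrt n)$ for some $\beta\in\mathbb R$. Let $P_n$ be the steady-state fraction of patients who are swapped.*

*(a) Under every index policy, $P_n=\Theta(1/\sqrt{\log n})$.*

*(b) We have $0<g(\beta)<\infty$, and under healthiest-first,*

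$$P_n\sim\theta\,g(\beta)\sqrt{\frac2{\log n}} .$$

*Moreover, for each $x\ge0$, the fraction of swapped patients whose score exceeds $x\sqrt{(\log n)/(\pi n)}$ tends to $e^{-x^2/2}$.*

For comparison, always choosing the newcomer gives the Erlang loss system, where the fraction is $\Theta(1/\sqrt n)$. An index policy therefore gives up nearly all the benefit of pooling. Asymptotically, halving its swap fraction requires raising $n$ to the fourth power.

The intuition is as follows. Observe the ward $r$ time units before an arrival, and forecast $\sqrt n$ times the lowest score that the arrival will find. Each halving of $r$ adds about the same variance to this forecast. Between $r=1$ and $r=1/n$, the forecast is thus a random walk with order $\log n$ steps. The ward is full at the end essentially only if the walk stays positive, which has probability of order $1/\sqrt{\log n}$.

**Remark 1.** The loss does not require a fixed cost per swap. Suppose that a swap at score $s$ costs $s^\alpha$, with $0<\alpha<1$. By Theorem 1(b), healthiest-first costs at least a constant times $n^{1-\alpha/2}(\log n)^{(\alpha-1)/2}$. Choosing the newcomer costs $O(\sqrt n)$.

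## 6. The Trap Created by Travel

With a fixed percentage of spare beds, the unlimited ward exceeds $C$ with exponentially small probability. One would expect the swap rule to be irrelevant. Returns overturn this expectation.

**Theorem 2.** *Consider Model R.*

*(a) There is $\varepsilon>0$ such that, under healthiest-first with $|C-W|\le\varepsilon n$, the steady-state fraction of ward stays that end in a swap tends to one as $n\to\infty$.*

*(b) Suppose that type 1 is the unique minimizer of $T_k(h_T^k+h_R^k\theta_T^k/\theta_R^k)$. Suppose also that the $\sigma_R^k$ are small enough, given the other parameters. Then the statement in (a) holds under Policy 2 for the stays of type 1.*

Part (a) holds however short the travel and however small the return probability. The reason is that a swap near score zero saves almost no bed time, while it creates a new stay with probability bounded away from zero. Once most patients are being swapped, their returns overload the ward. An overloaded ward swaps each patient before discharge, which sustains the returns.

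The ward enters this state through a surge of admissions, whose exponential cost vanishes as $\varepsilon\to0$. The exponential cost of leaving stays bounded below. For small $\varepsilon$, the ward is therefore trapped almost all the time.

## 7. A Guarded Swap Policy

Fix $0<\delta\le y_-$. A policy is *$\delta$-guarded* if it always swaps a patient whose score lies between $\delta$ and the newcomer's score, inclusive. The newcomer qualifies, so there is always a candidate. The hospital may choose among the candidates as it likes, for example by ZMD's index.

**Theorem 3.** *Consider either model. Suppose that (1) holds and that, for some $h>0$,*

$$\varrho:=h\,\mathbb P(S_\delta>h)-q\Big(h+\frac{2y_+}{\theta(1-q)}\Big)>0.\tag{3}$$

*Let $\mathcal E=\mathbb E\sup_{0\le t\le h}(N_\infty(t)-C)^+$. For every $n$ and $C$:*

*(a) Every policy has cost at least $\Delta_-\mathcal E/\max(h,1/\theta)$.*

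*(b) Every $\delta$-guarded policy swaps at rate at most $\mathcal E/\varrho$, and has cost at most $\Delta_+\big(1+\frac{y_+}{1-q}\big)\mathcal E/\varrho$.*

*Hence guarded policies are within a factor of optimal that depends on neither $n$ nor $C$.*

Condition (3) always holds in Model N. In Model R it holds when the $\sigma_R^k$ are small. Under (1) and (3), the three theorems give the following costs.

| Setting | Healthiest-first | Guarded policy | Optimal |
|---|---|---|---|
| Model N, $C=W+\beta\sqrt n$ | $\Theta(n/\sqrt{\log n})$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Model R, $C=W+\beta\sqrt n$ | $\Omega(n)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Model R, $C=W+\varepsilon n$, small $\varepsilon>0$ | $\Omega(n)$ | $e^{-\Omega(n)}$ | $e^{-\Omega(n)}$ |

## 8. Discussion and Conclusion

A swap rule should account for how long a swap keeps a bed free, as well as for what it costs. Rules that look only at cost select patients who were about to leave. In a large ward, this turns an occasional measure into a frequent one. With travel and returns, it can become the usual way in which stays end. Under the conditions of Theorem 3, a fixed guard restores the optimal order of cost.

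Our results have limits. Theorems 1 and 2 are asymptotic, and they do not contradict ZMD's simulations of small systems. The trap relies on ZMD's assumption that travel harms a swapped patient however low the score. It also relies on repeated swaps, and we have not treated the variant in which each patient is swapped at most once. Theorem 3 identifies the optimal cost only up to a constant. Finding that constant, removing condition (3), and allowing type-dependent on-site dynamics remain open.

## Appendix. Proofs

Below, $K$ and $c$ are positive constants that do not depend on $n$ and may change from line to line. Except in Proposition 1 and Theorem 3, $n$ is large. We use three standard facts.

- **(F1)** For $p\ge2$, a martingale $M$ started at zero, with jumps at most $b$ in size, satisfies $\|\sup|M|\|_p\le K_p(\|\langle M\rangle^{1/2}\|_p+b)$ (Burkholder 1973). This includes centered Poisson sums and centered sums of conditionally independent bounded terms.
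- **(F2)** For independent times $\tau_1,\dots,\tau_j$, we have $\mathbb E\sup_t|\sum_i(1\{\tau_i\le t\}-\mathbb P(\tau_i\le t))|^2\le Kj$. To see this, symmetrize, order the times, and apply Doob's inequality.
- **(F3)** On a fixed interval, $\sup|N_\infty-W|$ has second moment $O(n)$, by (F2). For each $\alpha>0$, it exceeds $\alpha n$ with probability at most $e^{-cn}$, by Chernoff bounds for arrivals and departures on a fine grid.

**Proof of Lemma 1.** After each arrival, pair the $i$th highest scores of the two wards. Give paired patients the same Brownian increments until the next arrival. The lower member of a pair reaches zero first, so the ordering persists. It is also preserved by an arrival and by any removal from the second ward. If the first ward drops its lowest score and still has at least as many patients as the second, no paired rank is affected. The pairing is predictable, so the paths within each ward remain independent Brownian motions. ∎

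**Proof of Proposition 1.** Apply Lemma 1 with an arbitrary policy in the second ward. The healthiest-first census is always at least as large. In particular, that ward is full whenever the other is. ∎

### Proof of Theorem 1

Put $v=\log n$. Let $N$ be the ward census and $G=N_\infty-N$ the number of phantoms.

Let $\ell$ be the score that would be swapped if a patient of independently drawn type arrived at time $-1/n$. Set $\ell=0$ if a bed is free, and put $\Lambda=\sqrt n\,\ell$. Since Poisson arrivals see time averages, $P_n=\mathbb P(\Lambda>0)$. The newcomer can be chosen and the indices are unbounded, so $\ell$ is at most a constant $\bar\ell$. By Little's law and (2),

$$\mathbb EG=\sqrt n\,\mathbb E\Lambda/\theta,\qquad\text{and phantom scores have mean density at most }2\sqrt n\,\mathbb E\Lambda.\tag{4}$$

**Lemma 2.** $c\le\mathbb E\Lambda\le K$.

*Proof.* The lower bound follows from $G\ge(N_\infty-C)^+$. For the upper bound, note that $G=N_\infty-C$ just after a swap, and that $G$ does not increase between swaps. So $G(0)$ is at most $\sup_{[-L,0]}(N_\infty-C)^+$ plus the number of phantoms older than $L$. The mean of this last number is

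$$n\,\mathbb E(S_\ell-L)^+\le n\,\mathbb ES_\ell^2/L\le K\,\mathbb EG/L.\tag{5}$$

Take $L=2K$ and use (F3). ∎

A family of random variables is *tame* if it is bounded in every $L^p$, uniformly in $n$ and its other parameters. The letter $Z$ denotes a nonnegative tame variable that may change from line to line. An event is *negligible* if its probability is $O(v^{-p})$ for every $p$. Put $A=v^{1/20}$. Off a negligible event, any $v^{O(1)}$ members of a tame family are all at most $A$.

**Step 1: A supermartingale.** Define

$$\psi_r(x)=\int_0^{x^+}\varphi_a(r)\,da,\qquad\omega(r)=\psi_r(\infty).$$

For a standard normal $\mathcal N$, we have $\omega(r)=\mathbb E(\theta+\mathcal N/\sqrt r)^+$, so $\omega$ is decreasing. For $r\le1$ and $x\ge0$, the formula for $\varphi$ gives

$$\varphi_x(r)\le\frac Kr e^{-x^2/(4r)},\qquad\omega(r)-\psi_r(x)\le\frac K{\sqrt r}e^{-x^2/(4r)},\qquad\omega(r)\ge\frac c{\sqrt r}.$$

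It also shows that each of

$$2\pi r\,\omega(r)^2,\qquad\int_0^\infty2a\,\varphi_a(r)\,da,\qquad2\pi r\int_0^\infty2a\,\varphi_a(r)^2\,da\tag{6}$$

equals $1+O(\sqrt r)$.

The density $\varphi_x(r)$ solves the backward equation, and hence so does $\int_x^\infty\varphi_a(r)\,da$. Therefore, for $x\ne0$,

$$\big(-\partial_r+\tfrac12\partial_x^2-\theta\partial_x\big)\psi_r(x)=|\omega'(r)|\,1\{x>0\}.\tag{7}$$

Fix a nonempty set $J$ of types and $z\in[0,\bar\ell]$. For a score $X$, write $\tilde X=X-z$ if the patient's type is in $J$, and $\tilde X=X$ otherwise. For $1/n\le r\le1$, define

$$D^z(r)=\frac1{\sqrt n}\Big[\sum_{\text{ward at time }-r}\psi_r(\tilde X)-n\int\psi_r\,m+(W-C)\,\omega(r)\Big].$$

We drop the superscript when $z=0$.

**Lemma 3.**

*(a) As the time $-r$ advances, $D^z$ is the sum of a nonincreasing process and a martingale $M^z$ with no downward jumps. Between scales $r\ge r'$, the oscillation of $M^z$ is at most $(1+\log(r/r')+z\sqrt n)^{1/2}Z$.*

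*(b) $D^z(1)\le Z-cz\sqrt n$.*

*(c) $D(r)\le Z+\hat G(r)$, where $\hat G(r)\ge0$ and $\mathbb E\hat G(r)\le(1+K\sqrt r)\,\mathbb E\Lambda$.*

*(d) In the variable $u=\log(1/r)$, the jumps of $M$ are at most $Ke^{-(v-u)/2}$, and*

$$\mathbb E\Big|\frac{d\langle M\rangle}{du}-\frac1\pi\Big|\le K\big(e^{-u/2}+e^{-(v-u)/2}\big).$$

*Proof.* (a) The function $\psi_r$ is $C^1$ with a bounded, piecewise continuous second derivative, so Itô's formula applies. Applied to the unlimited ward, it shows that $n\int\psi_rm$ grows at rate $W|\omega'|+n\sum_k\nu_k\psi_r(y_k)$.

A discharge does not change $D^z$, and the removal of a swapped patient cannot increase it. By (7), the remaining drift of $\sqrt nD^z$ is

$$\big(\#\{\text{ward patients with }\tilde X>0\}-C\big)|\omega'|+n\sum_k\nu_k\big(\psi_r(\tilde y_k)-\psi_r(y_k)\big)\le0 .$$

The martingale comes from the Brownian increments and the compensated arrivals. Its jumps lie in $[0,\omega(r)/\sqrt n]$, and

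$$\frac{d\langle M^z\rangle}{dt}=\frac1n\sum_{\text{ward}}\psi_r'(\tilde X)^2+\sum_k\nu_k\psi_r(\tilde y_k)^2.\tag{8}$$

Extend the first sum to the unlimited ward and use $m(x)\le2x$ and $nr\ge1$. By (F1), the $L^p$ norm of (8) is at most $K_p(r^{-1}+zr^{-3/2})$. Integrate over $r$ and apply (F1) again.

(b) Extend the sum in $D^z(1)$ to the unlimited ward. Its centered part is tame, and $W-C=O(\sqrt n)$. The shift lowers its mean by

$$\sqrt n\sum_{k\in J}\nu_k\int_0^\infty\varphi_a(r)\int_a^{a+z}m_{y_k}(x)\,dx\,da,\tag{9}$$

evaluated at $r=1$. This is at least $cz\sqrt n$.

(c) Let $\Sigma$ be the sum of $\omega-\psi_r$ over the unlimited ward at time $-r$. Then

$$\sqrt n\,D(r)=-(C-N)\,\omega+\sum_{\text{phantoms}}\big(\omega-\psi_r(X)\big)-(\Sigma-\mathbb E\Sigma).$$

By (F1), $(\Sigma-\mathbb E\Sigma)/\sqrt n$ is tame. Let $\sqrt n\,\hat G(r)$ be the sum over phantoms. By (4), $\mathbb E\hat G(r)\le2\,\mathbb E\Lambda\int(\omega-\psi_r)=\mathbb E\Lambda\int2a\,\varphi_a(r)\,da$. Now use (6).

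(d) Take $z=0$ in (8) and extend the first sum to the unlimited ward. By (6), each of the two terms then has mean $(1+O(\sqrt r))/(2\pi r)$. The first has standard deviation at most $Kr^{-1}(nr)^{-1/2}$. By (4), the mean contribution of the phantoms obeys the same bound. Finally, $dt=r\,du$. ∎

**Step 2: A barrier.**

**Lemma 4.** *Let $1/n\le r'\le r\le1$. Then $D(r)\ge\min(D(r'),0)-Z$. If the ward is full at time $-r'$, then $D(r)\ge-Z$.*

*Proof.* Put $\chi_r=\psi_r/\omega(r)$ and

$$Y_f(t)=\sum_{\text{ward at time }t}f(X)-n\int fm+W-C .$$

Thus $D(r)=\omega(r)Y_{\chi_r}(-r)/\sqrt n$ and $Y_1=N-C$.

Let $\chi$ be either $\chi_{r'}$ or $1\{x>0\}$. Let $f(x)$ be the mean of $\chi$ after time $r-r'$, for a score started at $x$ and stopped at zero. By (7), the operator there maps $\chi_r$ to $(1-\chi_r)|\omega'|/\omega\ge0$ on $x>0$. Hence $\chi_r\le f\le1$.

Continue the patients on the ward at time $-r$, and all later arrivals, without swaps. They include the ward at time $-r'$. By stationarity of the unlimited ward, the later arrivals add mean $n\int(\chi-f)m$ to the sum of $\chi$. Therefore $Y_\chi(-r')$ is at most $Y_f(-r)$ plus a conditionally centered sum of independent bounded terms. The conditional variance of this sum is at most

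$$nr+\sum_{\text{unlimited ward at time }-r}\big(1-\chi_r(X)\big),$$

which has $L^p$ norm at most $K_pnr$.

Next, $0\le f-\chi_r\le1-\chi_r$. So $Y_f(-r)-Y_{\chi_r}(-r)$ is at most the centered sum of $f-\chi_r$ over the unlimited ward, whose variance is at most $Knr$. By (F1),

$$Y_\chi(-r')\le Y_{\chi_r}(-r)+\sqrt{nr}\,Z .$$

Multiply by $\omega(r)/\sqrt n$ and use $\omega(r)\le\omega(r')$. The two choices of $\chi$ give the two claims. ∎

**Step 3: The swapped score.** Put $r_1=e^{\sqrt v}/n$. Let $\nu_*=1$ under healthiest-first, and $\nu_*=\min_k\nu_k$ under any other index policy.

**Lemma 5.** *We have $\|\Lambda\|_2\le K\sqrt v$. Off a negligible event, $\Lambda>0$ implies $\nu_*\Lambda\le D(r_1)+Kv^{0.35}$.*

*Proof.* Let $1\le\lambda\le\bar\ell\sqrt n$ and $z=\lambda/\sqrt n$. Let $\Omega_{\lambda,J}$ be the event that, at time $-1/n$, the ward is full and no patient with type in $J$ has score below $(\lambda+\sqrt\lambda)/\sqrt n$. If $\Lambda\ge\lambda+\sqrt\lambda$, this event occurs with $J$ consisting of the selected type. Under healthiest-first, it occurs with $J$ consisting of all types.

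On $\Omega_{\lambda,J}$ we have $N=C$, so

$$D^z(1/n)\ge-\frac1{\sqrt n}\sum_{\text{ward}}\big(\omega(1/n)-\psi_{1/n}(\tilde X)\big)\ge-K\sum_{\text{ward}}e^{-n\tilde X^2/4}.$$

Extend the last sum to the unlimited ward, keeping the restriction $\sqrt n\tilde X\ge\sqrt\lambda$ for types in $J$. Its mean is at most $K+\int_{\sqrt\lambda}^\infty2(\lambda+x)e^{-x^2/4}dx$, which is bounded. So the sum is tame. Lemma 3(a) now gives

$$D^z(r)\ge-\big(\log(nr)+\lambda\big)^{1/2}Z\qquad\text{on }\Omega_{\lambda,J}.\tag{10}$$

Take $r=1$ in (10) and use Lemma 3(b). This yields

$$\mathbb P(\Lambda\ge2\lambda)\le K_p\big((v+\lambda)/\lambda^2\big)^{p/2}\quad\text{for every }p.$$

Hence $\|\Lambda\|_2\le K\sqrt v$, and $\{\Lambda>v^{0.6}\}$ is negligible.

Now take $r=r_1$ and an integer $\lambda\le v^{0.6}$. The difference $D(r_1)-D^z(r_1)$ is $n^{-1/2}$ times the sum of $\zeta(x)=\psi_{r_1}(x)-\psi_{r_1}(x-z)$ over ward patients with types in $J$. We have $0\le\zeta\le Kz/r_1$ and $\int\zeta=z\,\omega(r_1)$.

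Over the unlimited ward, this normalized sum has mean (9), which lies between $(1-K\sqrt{r_1})\lambda\sum_{k\in J}\nu_k$ and $K\lambda$. Its standard deviation is at most $K\lambda/\sqrt{nr_1}$. By (4), the mean contribution of phantoms obeys the same bound. Since $nr_1=e^{\sqrt v}$, off a negligible event we have

$$D(r_1)-D^z(r_1)\ge\lambda\sum_{k\in J}\nu_k-1$$

for all these $\lambda$ and $J$.

If $\Lambda\ge2$, combine this with (10) for the largest integer $\lambda$ such that $\lambda+\sqrt\lambda\le\Lambda$. The total error is at most $Kv^{0.3}A=Kv^{0.35}$. If $0<\Lambda<2$, use Lemma 4. ∎

**Step 4: A survival estimate.** Index $D$ and $M$ by $u=\log(1/r)$, with $M_0=0$. Put

$$u_0=\sqrt v,\qquad u_1=v-\sqrt v,\qquad\sigma_n^2=\frac{u_1-u_0}\pi\sim\frac v\pi .$$

Note that $u_1$ corresponds to $r_1$. Let $H=(D_{u_0}+3A)^+$. Let $\Xi$ be the value at $u_1$ of the process $H+M_u-M_{u_0}$, stopped when it is first zero.

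The *grid* consists of $u_0$, $u_1$ and the integers in $[0,v]$. Off a negligible event, the following are all at most $A$: the value $D_0$, the variables $Z$ of Lemma 4 at grid scales, and the oscillations of $M$ between neighboring grid points.

**Lemma 6.** *We have $\mathbb E\Xi=\mathbb EH\le\mathbb E\Lambda+o(1)$. Uniformly in $b\ge1$,*

$$\sigma_n\,\mathbb P(\Xi>b)=\sqrt{2/\pi}\;e^{-b^2/(2\sigma_n^2)}\,\mathbb EH+o(1).\tag{11}$$

*Proof.* Since $M$ has no downward jumps, $\Xi\ge0$. Optional stopping gives $\mathbb E\Xi=\mathbb EH$.

Off a negligible event, $H>0$ implies $D_u\ge-4A$ at grid points $u\le u_0$, by Lemma 4. As $D_u\le D_0+M_u$, it then implies $M\ge-6A$ on $[0,u_0]$.

Stop $M$ when it leaves $(-7A,v^{1/6})$, or at $u_0$ if that is earlier. It leaves at the top with probability at most $7Av^{-1/6}$. Its mean quadratic variation at stopping is at most $Kv^{1/3}$, while $\mathbb E|\langle M\rangle_{u_0}-u_0/\pi|\le K$ by Lemma 3(d). So it fails to leave with probability $O(v^{-1/6})$. We conclude that

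$$A\,\mathbb P(H>0)=O(A^2v^{-1/6})\to0 .$$

Lemma 3(c) now gives $\mathbb EH\le\mathbb E\hat G(e^{-u_0})+\mathbb E[Z+3A;\,H>0]\le\mathbb E\Lambda+o(1)$. Parts (a) and (b) of that lemma give $\|H\|_4\le Kv^{1/4}$. Hence

$$\mathbb EH^2\le\|H\|_4^2\,\mathbb P(H>0)^{1/2}=o(\sigma_n).$$

Let $f$ be odd, with three bounded derivatives, and put $w(u,x)=\mathbb Ef\big(x+\sqrt{(u_1-u)/\pi}\,\mathcal N\big)$. Then $w(u,0)=0$ and $w_u+w_{xx}/(2\pi)=0$. Apply Itô's formula to $w$ along the stopped process. Lemma 3(d) bounds both the error in the quadratic variation and the third-order jump terms. With $\mathcal N$ independent of $H$, we obtain

$$\mathbb Ef(\Xi)=\mathbb Ef(H+\sigma_n\mathcal N)+O\big(ve^{-\sqrt v/2}\big).$$

For the step function $f_b(x)=\operatorname{sign}(x)1\{|x|>b\}$,

$$\mathbb Ef_b(H+\sigma_n\mathcal N)=\mathbb P(|\sigma_n\mathcal N-b|<H)=\frac{\sqrt{2/\pi}}{\sigma_n}e^{-b^2/(2\sigma_n^2)}\,\mathbb EH+O\Big(\frac{\mathbb EH^2}{\sigma_n^2}\Big).$$

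On $[0,\infty)$, the function $f_b$ lies between smooth averages of $f_{b'}$ over $b'\in(b,b+1)$ and over $b'\in(b-1,b)$. This proves (11). ∎

**Step 5: The swap probability.** Suppose that $\Lambda>0$, and exclude a negligible event. Lemma 4 gives $D_u\ge-A$ on the grid. At grid points of $[u_0,u_1]$, therefore,

$$H+M_u-M_{u_0}\ge D_u+3A\ge2A .$$

Between grid points the left side is at least $A$. So the process is not stopped, $\Xi>1$, and $\Xi\ge D(r_1)$. By Lemma 6,

$$\sigma_nP_n\le\sqrt{2/\pi}\;\mathbb E\Lambda+o(1).\tag{12}$$

By Lemma 5, using Cauchy–Schwarz on the negligible event,

$$\mathbb E(\nu_*\Lambda-\Xi)^+\le Kv^{0.35}P_n+o(1)\to0.\tag{13}$$

Fix $x>0$. Integrating (11) over $[1,x\sigma_n]$ and using $\mathbb E\Xi=\mathbb EH$ gives $\mathbb E(\Xi-x\sigma_n)^+\le\mathbb P(|\mathcal N|>x)\,\mathbb EH+o(1)$. With (13), this yields

$$\nu_*\mathbb E\Lambda\le x\sigma_nP_n+\mathbb P(|\mathcal N|>x)\,\mathbb E\Lambda+o(1).$$

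Choose $x$ with $\mathbb P(|\mathcal N|>x)\le\nu_*/2$. This bound, (12) and Lemma 2 prove part (a).

Under healthiest-first, $\nu_*=1$. By (13) and Lemma 6,

$$\mathbb E|\Xi-\Lambda|=2\,\mathbb E(\Lambda-\Xi)^++\mathbb E\Xi-\mathbb E\Lambda\le o(1).$$

So $\mathbb EH=\mathbb E\Lambda+o(1)$, and $\mathbb P(|\Xi-\Lambda|>\alpha\sigma_n)=o(1/\sigma_n)$ for each $\alpha>0$. From (11), for each $x>0$,

$$\sigma_n\,\mathbb P(\Lambda>x\sigma_n)=\sqrt{2/\pi}\;e^{-x^2/2}\,\mathbb E\Lambda+o(1).$$

Let $x\downarrow0$ and compare with (12). We obtain $P_n\sim\mathbb E\Lambda\sqrt{2/v}$ and the Rayleigh law. By (4) and Lemma 2, the next lemma completes part (b).

**Step 6: The constant.**

**Lemma 7.** *Under healthiest-first, $\mathbb EG/\sqrt n\to g(\beta)$.*

*Proof.* Let the swaps have times $t_i$ and scores $\ell_i$. Take left-continuous versions of $G$ and of $\xi_n=(N_\infty-C)/\sqrt n$. Define

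$$U(t)=\frac1{\sqrt n}\sum_{t_i<t}\int_{t-t_i}^\infty\varphi_{\ell_i}(r)\,dr,\qquad F(t)=\frac2{\sqrt n}\sum_{t_i<t}\psi_{t-t_i}(\ell_i).$$

Then $U$ is the conditional mean of $G/\sqrt n$ given the real system, and $\mathbb EF(t)=2\,\mathbb E\Lambda$.

Fix $L$ and put $e_n=\sup_{[-L,0]}|U-G/\sqrt n|$. For $L'>L$, swaps after time $-L'$ contribute at most $K\sqrt{L'P_n}$ to $\mathbb Ee_n$, by (F2). Earlier swaps contribute at most $K/(L'-L)$, by (5). Since $P_n\to0$, we get $\mathbb Ee_n\to0$.

The Laplace exponent $\kappa(\lambda)=\sqrt{\theta^2+2\lambda}-\theta$ of $(S_x)$ satisfies $\kappa(\kappa+2\theta)=2\lambda$. Thus

$$\frac{1-e^{-\ell\kappa}}\lambda=\frac1{\kappa+2\theta}\cdot2\int_0^\ell e^{-a\kappa}\,da .$$

Inverting the transforms gives $U(t)=\hat{\mathbb E}\int_0^\infty e^{-2\theta a}F(t-S_a)\,da$. By the strong Markov property, every stopping time $\tau$ satisfies

$$U(0)=\hat{\mathbb E}\int_0^\tau e^{-2\theta a}F(-S_a)\,da+\hat{\mathbb E}\big[e^{-2\theta\tau}U(-S_\tau)\big].\tag{14}$$

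Let $\Phi_L(x)=\sup_\tau\hat{\mathbb E}[e^{-2\theta\tau}x(-S_\tau)^+;\,S_\tau\le L]$. Since $F\ge0$ and $G\ge\sqrt n\,\xi_n^+$, equation (14) gives $U(0)\ge\Phi_L(\xi_n)-e_n$.

For the reverse bound, fix $h>0$. Stop when $S_a\ge L$ or $-S_a\in\bigcup_i[t_i,t_i+h]$. There are three contributions to (14).

- Before $\tau$, only swaps older than $h$ contribute to $F(-S_a)$. The integral therefore has mean at most $K\sqrt n\,\mathbb E\int_0^\ell\mathbb P(S_a>h)\,da\le K\,\mathbb E\Lambda^2/(h\sqrt n)$. This tends to zero by Lemma 5.
- The terminal term on $\{S_\tau\ge L\}$ is at most $\hat{\mathbb E}\int_0^\infty e^{-2\theta a}F(-S_a)1\{S_a\ge L\}\,da$. Its mean is at most $K/L$.
- On $\{S_\tau<L\}$, the last swap occurred at most $h$ before time $-S_\tau$. Just after that swap, $G=N_\infty-C$. So $U(-S_\tau)\le\xi_n(-S_\tau)^++e_n+o_{n,h}$, where $o_{n,h}$ is the largest oscillation of $\xi_n$ over subintervals of $[-L-h,h]$ of length $2h$.

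Let $n\to\infty$ and then $h\to0$. The infinite-server limit and (F3) give

$$\limsup_n\,|\mathbb EU(0)-\mathbb E\Phi_L(\xi_n)|\le K/L .$$

They also give $\mathbb E\Phi_L(\xi_n)\to\mathbb E\Phi_L(\xi-\beta)$, because $\Phi_L$ is 1-Lipschitz in the uniform norm. As $L\to\infty$, this limit increases to $g(\beta)$, since $\xi(-\cdot)$ has the same law as $\xi$. ∎

### Proof of Theorem 2

We first treat healthiest-first. Call an arrival *extra* if it is not part of the rate-$n$ stream of first admissions. Extra arrivals may depend on the past, and their scores are at least $y_-$. A time interval is *$(\eta,h)$-fed* if each of its subintervals $[ih,(i+1)h)$ receives at least $\eta nh$ extra arrivals. Below, $L$, $1/h$ and $1/h'$ are integers.

**Lemma 8.** *Let $0<\eta\le1/2$, $\varepsilon(\eta)=\eta y_-/(4\theta)$ and $z_0=\eta y_-/2$. Suppose that $|C-W|\le\varepsilon(\eta)n$. Each implication below holds outside an event of probability $e^{-cn}$, where $c$ does not depend on $C$.*

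*(a) For $0<\alpha\le\varepsilon(\eta)$, there are $h$ and $L=O(1+|\log\alpha|)$ with the following property. If $[-L,1)$ is $(\eta,h)$-fed, then at least $C-4\alpha n$ ward scores exceed $z_0$ throughout $[0,1]$.*

*(b) There are $h(\eta)$ and $L(\eta)=O(\log(1/\eta))$ with the following property. If $[-L(\eta),1)$ is $(\eta,h(\eta))$-fed, then at least $n/2$ swaps occur in $[0,1)$.*

*Proof.* (a) Define $z$ by

$$W+n\,\frac{\eta y_--(1+\eta)z}\theta=C-2\alpha n .$$

The bounds on $\alpha$ and $C$ give $z_0\le z<y_-$.

Start a second ward empty at time $-L$. Give it all first admissions. Also give it the first $\lfloor\eta nh\rfloor$ extra arrivals of each subinterval, with their scores lowered to $y_-$. It removes each patient on reaching $z$, so its equilibrium load is $C-2\alpha n$.

Its stays are independent and have exponential tails. Moving each extra arrival to either end of its subinterval brackets its arrival and departure counts by sums of independent indicators. Choose $h$ to be a small multiple of $\alpha$, and choose $L$ so that the initial transient is below $\alpha n$ by time zero. By Chernoff bounds, outside an event of probability $e^{-cn}$, its census is at most $C-\alpha n$ on $[-L,1]$ and at least $C-4\alpha n$ on $[0,1]$. Apply Lemma 1.

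(b) Divide $[0,1)$ into periods of length $h'$. Put $p'=\mathbb P(S_{z_0}\le h')$, which is at most $2e^{-z_0^2/(8h')}$ when $\theta h'\le z_0/2$. A discharge in a given period is of one of two kinds.

- The score was at most $z_0$ when the period began. By (a), there are at most $4\alpha n$ such patients per period.
- The score fell by $z_0$ within time $h'$, measured from the start of the period or from the patient's arrival. Each such trial succeeds with conditional probability at most $p'$.

Swaps equal arrivals minus discharges minus the increase in the census. That increase is at most $4\alpha n$. An extra arrival discharged in its period of arrival cancels out of this count.

So the number of swaps is at least the number of first admissions, minus $4\alpha n(1+1/h')$, minus the number of successful trials of the second kind. With exponentially high probability, at most $C/h'+2n$ trials need to be counted. Take $h'$ to be a small multiple of $z_0^3$, and $\alpha$ a small multiple of $h'$. The mean deductions are then below $n/4$, and Chernoff bounds finish the proof. Since $\alpha$ is of order $\eta^3$, we have $L(\eta)=O(\log(1/\eta))$. ∎

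**Step 1: The trap is hard to leave.** Let $E_j$ be the event that at least $n/2$ swaps occur in $[j,j+1)$. Fix an integer $d>1+2\max_kT_k$.

Whatever the swapped score, the patient returns if the home path rises by $a_k$ before falling by $\theta_T^kT_k$. On that event, the exit time has a continuous, positive density on $(0,\infty)$. So there is $c_1>0$ such that each swap in $[j,j+1)$ causes a return in any given length-$h$ subinterval of $[j+d,j+d+1)$ with probability at least $c_1h$.

Put $\eta_0=\min(c_1/4,1/2)$. Reveal each home path at the time of its swap, and apply a Chernoff bound to the first $\lceil n/2\rceil$ swaps. For each fixed $h$, outside an event of probability $e^{-cn}$,

$$E_j\ \text{ implies that }[j+d,j+d+1)\text{ is }(\eta_0,h)\text{-fed}.\tag{15}$$

Let $B_j$ be the intersection of the $E_i$ for $j-L(\eta_0)-d\le i\le j$. By (15) and Lemma 8(b), there is $c_0>0$ such that

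$$\mathbb P(B_j\setminus B_{j+1})\le e^{-c_0n}\qquad\text{whenever }|C-W|\le\varepsilon(\eta_0)n.\tag{16}$$

**Step 2: The trap is easier to enter.** Let $\eta\le\eta_0$ and $j^*=L(\eta)+L(\eta_0)+d+2$. Since $j^*=O(\log(1/\eta))$, we can choose $\eta$ so that $4\eta^2j^*/\nu_1\le c_0/2$. Set $\varepsilon=\varepsilon(\eta)$.

Let $\mathbb Q$ be the law under which the type 1 admission rate is raised by $2\eta n$ during $[1,j^*+1)$. The Poisson likelihood ratio satisfies

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]=\exp(4\eta^2nj^*/\nu_1)\le e^{c_0n/2}.$$

Regard the added admissions as extra arrivals. Lemma 8(b) gives $\mathbb Q(B_{j^*})\to1$.

By stationarity and (16),

$$\mathbb P(B_0^c\cap B_{j^*})=\mathbb P(B_0\cap B_{j^*}^c)\le j^*e^{-c_0n}.$$

Cauchy–Schwarz gives $\mathbb Q(B_0^c\cap B_{j^*})^2\le j^*e^{-c_0n/2}\to0$. Hence $\mathbb Q(B_0^c)\to0$. The two laws agree before time 1, so $\mathbb P(B_0)\to1$.

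**Step 3: Almost no one is discharged.** By stationarity, $\mathbb P(E_j)\to1$ for every $j$. By (15), the conclusion of Lemma 8(a) holds with probability tending to one, for $\eta_0$ and any small $\alpha$.

The total arrival rate to the ward lies between $n$ and $n/(1-q)$. Counting the two kinds of discharge in expectation gives

$$\limsup_n\frac{\text{discharge rate}}n\le\frac{4\alpha+Kp'}{h'} .$$

Let $\alpha\to0$ and then $h'\to0$. This proves part (a).

**Step 4: Policy 2.** As $\sigma_R^k\to0$, the index $\mathcal C_k(s)$ converges to $h_T^kT_k+h_R^k(s+\theta_T^kT_k)/\theta_R^k$. So there is $s^\circ>0$ such that $\mathcal C_1(s^\circ)<\min_{k\ne1}\mathcal C_k(0)$ for all small $\sigma_R^k$. Put $w^\circ=\nu_1\int_0^{s^\circ}m_{y_1}$.

The number of return stays on the ward is bounded by an infinite-server count with mean $n\bar r$, where

$$\bar r=\mathbb E\big[\hat S;\ \text{the patient's first home path ever rises by }a_k\big].$$

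Given that a home path rises by $a_k$, the mean time it takes is $a_k/\theta_R^k$. Hence $\bar r=O(q)\to0$, and we may assume that $\bar r<w^\circ/4$. We also restrict to $\varepsilon<w^\circ/4$.

The first stays that are not type 1 stays below $s^\circ$ are bounded by the corresponding count in the unlimited ward, whose mean is $W-nw^\circ$. Apply Chernoff bounds on a fine time grid, counting the type 1 paths that stay in $(0,s^\circ)$ throughout a grid interval. Outside an event of probability $e^{-cn}$ per unit time, these first stays and the return stays together number less than $C-nw^\circ/4$. Every swap then finds a type 1 patient below $s^\circ$, so Policy 2 removes the healthiest type 1 patient. The same holds under $\mathbb Q$ with probability tending to one, once $\eta$ is small enough that $3\eta j^*<w^\circ/4$.

Apply this on $[-L-n^2,1]$. By the tail bound on $\hat S$, outside an event of probability $e^{-cn}$, no patient admitted before this interval is in the real or unlimited ward after time $-L$. On $[-L,1]$, the other types therefore occupy exactly as many beds as they do in the unlimited ward. By (F3), this number is within $\alpha\nu_1n$ of its mean $W'$, again with exponentially high probability.

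Now repeat Lemma 8 and Steps 1–3 for type 1 alone. Replace $n$, $W$ and $C$ by $\nu_1n$, $W-W'$ and $C-W'$. The second ward in Lemma 8 stays $\alpha\nu_1n$ below $C-W'$, so Lemma 1 still applies. In the discharge counts, $4\alpha$ becomes $5\alpha$, and nothing else changes. This proves part (b). ∎

### Proof of Theorem 3

For a given policy, let $\mu$ be the swap rate and $\bar s$ the mean swapped score. By (1), the cost lies between $\Delta_-\mu(1+\bar s)$ and $\Delta_+\mu(1+\bar s)$.

(a) At each $t\in[0,h]$, the excess $N_\infty(t)-C$ is at most the number of phantoms at time zero plus the number of swaps in $[0,h]$. The mean number of phantoms is $\mu\bar s/\theta$. Hence

$$\mathcal E\le\mu(h+\bar s/\theta)\le\max(h,1/\theta)\,\mu(1+\bar s).$$

(b) A guarded policy never swaps a score above the newcomer's. A first admission has score at most $y_+$. A return has score at most $y_+$ plus the score at the preceding swap, and each swap causes a return with probability at most $q$. Therefore $\mu\bar s\le\mu y_++q\mu\bar s$. The left side is finite, because a patient's entry scores have a finite expected sum. So $\bar s\le y_+/(1-q)$.

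Return stays begin at rate at most $q\mu$. Their mean number on the ward is at most

$$\frac{q\mu(\bar s+y_+)}\theta\le\frac{2q\mu y_+}{\theta(1-q)} .$$

Let $V$ count the stays interrupted in $[0,h]$ whose phantoms live longer than $h$. Every swapped score is at least $\delta$, so $\mathbb EV\ge\mu h\,\mathbb P(S_\delta>h)$.

Consider the moment just after the last swap in $[0,h]$, if there is one. These $V$ stays and the $C$ stays on the ward are distinct. Each is either a first stay that is still in the unlimited ward, or a return stay that was on the ward at time zero or began in $[0,h]$. Taking expectations,

$$\mu h\,\mathbb P(S_\delta>h)\le\mathcal E+q\mu\Big(h+\frac{2y_+}{\theta(1-q)}\Big).$$

This says that $\mu\le\mathcal E/\varrho$, and the cost bound follows.

For the table in Section 7, (F3) and the central limit theorem give $\mathcal E=\Theta(\sqrt n)$ under square-root staffing. When $C=W+\varepsilon n$, (F3) and Cauchy–Schwarz give $\mathcal E\le e^{-cn}$. ∎
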